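# CAN REDUNDANCY SUSTAIN OVERSIGHT?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When one reviewer misses too many AI errors, the usual remedy is to add reviewers. If skills are fixed, the error rate then falls exponentially in their number. We ask what remains of this remedy when reviewers keep their skill by repairing errors, so that an error fixed by one reviewer is practice lost to the others. In a recent model of verified delegation, we determine the best long-run error rate over all team sizes and all randomized, time-varying review orders, up to the effect of one reviewer. The logarithmic mean of the AI's error rate and the released error rate is at least a constant computed from the single-worker model, and a hidden random order nearly attains this bound. The resulting error floor rises as the AI improves, until verification collapses. In a solvable case, the optimum is given exactly by the final-size equation of an epidemic. It is exponentially small in the inverse forgetting rate, whereas every fixed order has at least polynomial error. A floor persists under adaptive routing and task-level randomness.

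## 1 INTRODUCTION

High-stakes work is rarely checked only once. A draft passes through several people, each of whom may catch what the others missed. If each independently fixes a wrong output with probability $r$, then $n$ reviewers turn an AI error rate $\varepsilon$ into $\varepsilon(1-r)^n$. Any reliability target can be met, the order of review is irrelevant, and a better AI always helps.

This calculation holds skill fixed. Anonymous (2026) models a worker whose skill grows through inspection and repair and decays through non-use, and shows that such a worker can lose the ability to verify. In a team, this mechanism couples the reviewers. To the second reviewer, the AI and the first reviewer together look like a better AI, which offers less practice and less reason to inspect. An organization can respond by shuffling the order, rotating its staff, or training some workers while others do the checking. We therefore ask: *How reliable can a team of reviewers remain when its members depend for practice on the errors that they remove?*

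**Related work.** The model of Anonymous (2026) builds on the static model of Huang et al. (2026) and the skill dynamics of Huang & Vishnoi (2026). None of the three passes an output through several reviewers. Lijo (2026) shows that costly checking pins the escape rate of one worker of fixed ability, and Gan & Gan (2026) show that a better automated checker reduces investment in human capability. Drury et al. (1986) compare ways to combine two inspectors whose detection falls with the fault rate. We know of no earlier bound that covers every team size and review schedule when skill is endogenous. Appendix A gives further comparisons and credits the ideas we borrow.

**Our contributions.** We reduce the design of a review team to a minimization over one skill level. Theorem 3.1 gives an error floor for every team and schedule, including those whose skills never converge. Theorem 3.2 shows that a lottery over review orders comes within one reviewer of this floor while keeping every member willing to inspect. Corollary 3.3 characterizes when review achieves nothing and when it can achieve arbitrary reliability.

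These bounds overturn the other two conclusions of the fixed-skill calculation. A better AI can release exponentially more errors, even after the team is redesigned for it (Theorem 3.4). Random order can be exponentially better than every fixed order (Theorem 3.5). Section 4 extends the lower bounds to adaptive routing, random task outcomes, and compulsory inspection.

## 2 MODEL

We use the worker of Anonymous (2026) under binary loss, so each output is either correct or wrong. Workers choose between verified delegation $V$ and pure delegation $P$. We exclude manual work because our question is what verification alone can sustain.

**Worker and AI skill.** An AI draft is wrong with probability $\varepsilon\in(0,1)$. A worker of skill $\theta$ who inspects a wrong output detects the error with probability $r_v(\theta)$. She then attempts a repair, which succeeds with probability $r_m(\theta)$. Correct outputs are never altered. Her *fix probability* and *screening power* are
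$$r(\theta):=r_v(\theta)r_m(\theta),\qquad h(\theta):=-\log(1-r(\theta)).$$
As in the single-worker model, $r_m,r_v:[0,1]\to[0,1]$ are continuously differentiable, nondecreasing, and concave. We also assume that $r_m(0)=r_v(0)=0$, that $0<r<1$ on $(0,1)$, and that $r_m'$ is Lipschitz.

**Incentive to inspect.** Call the probability $e$ that the output reaching a worker is wrong her *exposure*. She is accountable for the output she passes on, so
$$U_V-U_P=e\,r_v(r_m-\gamma\lambda c_g)-\gamma c_v .$$
The generation cost $c_g\ge0$ and inspection cost $c_v>0$ are continuous and nonincreasing on $[0,1]$. The parameter $\lambda\in[0,1]$ discounts repair effort, and $\gamma\ge0$ weights cost. For $\gamma>0$, she is willing to inspect exactly when
$$e\ge p(\theta):=\frac{\gamma c_v}{r_v(r_m-\gamma\lambda c_g)},$$
with $p:=\infty$ where the denominator is not positive. The function $p$ is nonincreasing, continuous into $[0,\infty]$, and at least $\gamma c_v(1)$. There is also a $\tau\in(0,1)$ with $p>1$ on $(0,\tau]$. For $\gamma=0$ we set $p\equiv0$, which describes free or compulsory inspection.

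**Skill dynamics.** Let $\Delta>0$ be the decay rate, let $\kappa\ge0$ be the rate of learning from inspection itself, and put $\Lambda(\theta):=\Delta\theta+r_m'(\theta)>0$. The single-worker drifts are
$$f_V(\theta;e)=\theta(1-\theta)\big[e\,r_v\Lambda+\kappa(1-\theta)-\Delta\theta\big],\qquad f_P(\theta)=-\Delta\theta^2(1-\theta).$$
Thus $f_V(\theta;e)=A(\theta)\,(e-e_V(\theta))$, where
$$A:=\theta(1-\theta)r_v\Lambda,\qquad e_V:=\frac{\Delta\theta-\kappa(1-\theta)}{r_v\Lambda}.$$

**Review organizations.** A *route* is an ordered, possibly empty, list of distinct workers. Each worker on it inspects the current version of the output, and the last version is released. Detections and repairs are independent across workers. A failed repair is a wrong output like any other.

An *organization* consists of $n<\infty$ workers, initial skills in $(0,1)$, and a distribution over routes that depends measurably on time. Routes are drawn independently of the draft. Let $v_i(t)$ be the probability that worker $i$ is on the route, and let $e_i(t)$ be her exposure conditional on being there. The mean skill dynamics and the released error rate are
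$$\dot\theta_i=v_if_V(\theta_i;e_i)+(1-v_i)f_P(\theta_i),\qquad L(t)=\varepsilon\,\mathbb E\prod_{i\in\text{route}}(1-r(\theta_i)).\tag{1}$$
These dynamics are deterministic, so dependence on time includes every rule that reacts to current skills.

An organization is *admissible* if $e_i\ge p(\theta_i)$ whenever $v_i>0$. This is the incentive condition for a worker who is told only that she should inspect. It also covers workers who learn more about the route and may decline: list those who actually inspect, and average their incentive conditions over what they learn. We study
$$\bar L_T:=\frac1T\int_0^TL(t)\,dt,\qquad L_{\rm opt}(\varepsilon):=\inf\ \liminf_{T\to\infty}\bar L_T,$$
where the infimum runs over admissible organizations of all sizes.

## 3 THEORETICAL RESULTS

All results in this section are proved in Appendix B. They use two single-worker objects:
$$a(\theta):=\max\{p(\theta),e_V(\theta)\},\qquad F(\varepsilon):=\{\theta\in(0,1):a(\theta)\le\varepsilon\}.$$
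The first is the least exposure at which a worker is willing to inspect and does not lose skill. The second is the set of skills at which the AI alone supplies that exposure.

Let $\operatorname{LM}(x,y):=(x-y)/\log(x/y)$ be the logarithmic mean, with $\operatorname{LM}(x,x)=x$ and $\operatorname{LM}(x,0)=0$. A worker at exposure $a$ passes on errors at rate $a(1-r)$. Define
$$\mu(\theta):=\operatorname{LM}\big(a,\,a(1-r)\big)=\frac{a(\theta)r(\theta)}{h(\theta)},\qquad \mu_*(\varepsilon):=\inf_{\theta\in F(\varepsilon)}\mu(\theta),$$
with $\mu_*:=\varepsilon$ if $F(\varepsilon)$ is empty. Otherwise $\mu_*<\varepsilon$, since $r<h$.

For $m\in[0,\varepsilon]$, let $\Phi(\varepsilon,m)$ be the unique $x\in[0,\varepsilon]$ with $\operatorname{LM}(\varepsilon,x)=m$. It is continuous and increasing in $m$. For $0<m<\varepsilon$, it lies in $(0,m)$ and is the only solution in $(0,\varepsilon)$ of
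$$x=\varepsilon\exp\big(-(\varepsilon-x)/m\big).\tag{2}$$

**A floor for every organization.** Our main result says that no team can sustain a smaller logarithmic mean of incoming and outgoing error than one suitably exposed worker can.

**Theorem 3.1 (Error floor).** *Every admissible organization satisfies*
$$\liminf_{T\to\infty}\bar L_T\ \ge\ \Phi\big(\varepsilon,\mu_*(\varepsilon)\big).$$

The bound expresses a budget. Reducing error from $\varepsilon$ to $L$ takes total screening power $\log(\varepsilon/L)$. A worker who supplies power $h$ must fix $ar\ge\mu_*h$ errors per task to keep supplying it. Each error is fixed only once, so the team has $\varepsilon-L$ fixes to share.

This budget need not hold at any given time, because workers can draw on skill acquired earlier. The proof constructs a potential that values each worker's skill in units of fixed errors. It shows that no schedule of training and rotation gains on average.

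**A lottery nearly attains the floor.** A fixed order gives early reviewers more exposure than they need and late reviewers too little. A hidden random order equalizes exposure.

**Theorem 3.2 (Lottery review).** *Let $z\in F(\varepsilon)$, and let $k\ge1$ satisfy*
$$k\,a(z)r(z)\le\varepsilon\big[1-(1-r(z))^k\big].\tag{3}$$
*Any $k$ workers with initial skills in $[z,1)$ can be organized admissibly so that, at all times, their skills are at least $z$ and $L(t)=\varepsilon(1-r(z))^k$. If $a(z)>0$, there is a largest such $k$, and it gives*
$$L(t)<\frac{\Phi(\varepsilon,\mu(z))}{1-r(z)}.$$

If $z$ minimizes $\mu$, the two theorems differ by the factor $1-r(z)$, which is the effect of one more reviewer. Unequal roles and changing schedules can therefore gain at most this factor over the lottery.

**Corollary 3.3 (Limits of redundancy).**

1. *$L_{\rm opt}(\varepsilon)=\varepsilon$ if and only if $F(\varepsilon)$ is empty.*
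2. *$L_{\rm opt}(\varepsilon)=0$ if and only if $\gamma=0<\kappa$ or $\sup_{F(\varepsilon)}r=1$.*
3. *$L_{\rm opt}(\varepsilon)=\Phi(\varepsilon,\mu_*)$ if the infimum $\mu_*$ is approached as $\theta\to0$ in $F(\varepsilon)$, or if it is attained at a $z$ with $a(z)=\varepsilon$. In the latter case, one reviewer is optimal among all organizations.*

Thus no team can sustain verification where a lone worker cannot. Unless one worker can remain almost perfect, arbitrary reliability requires that inspection be free or compulsory and that it teach even when no error is found.

**Effects of AI quality.** Anonymous (2026) proves that better AI cannot raise a lone worker's long-run skill. For the best team, the lost practice can outweigh the improvement in the drafts.

**Theorem 3.4 (AI-quality reversal).** *Suppose $0<L_{\rm opt}(\varepsilon)<\varepsilon$, and put $\bar r:=\sup_{F(\varepsilon)}r$. For every $\varepsilon'\in(\varepsilon,1)$, the floor in Theorem 3.1 is strictly lower at $\varepsilon'$ than at $\varepsilon$, and*
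$$\frac{L_{\rm opt}(\varepsilon')}{L_{\rm opt}(\varepsilon)}\le\frac1{1-\bar r}\cdot\frac{\varepsilon'}{\varepsilon}\,\exp\Big(-\frac{\varepsilon'-\varepsilon}{\mu_*(\varepsilon)}\Big).$$

Additional AI errors raise the input linearly, but they support additional reviewers whose effects multiply. The worse AI yields better final outputs whenever the right-hand side is below one.

**An exactly solvable case.** The next result removes incentives, so its floor is caused by learning alone. It uses the quadratic reliabilities of the single-worker baseline.

**Theorem 3.5 (Exact optimum and the cost of a fixed order).** *Let $r_m=r_v=2\theta-\theta^2$, $\gamma=\kappa=0$, and $\varepsilon\le1/2$. If $\varepsilon\le\Delta/4$, then $L_{\rm opt}=\varepsilon$. If $\varepsilon>\Delta/4$, then:*

1. *$L_{\rm opt}$ is the unique solution in $(0,\varepsilon)$ of $L=\varepsilon\exp(-4(\varepsilon-L)/\Delta)$. It is strictly decreasing in $\varepsilon$ and is less than $\varepsilon\exp(1-4\varepsilon/\Delta)$.*
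2. *Every organization that always uses the same route, of any length, has $\lim_{t\to\infty}L(t)\ge\Delta^2/16$.*

The optimal corrected fraction $s=1-L_{\rm opt}/\varepsilon$ solves $s=1-\exp(-R_0s)$ with $R_0=4\varepsilon/\Delta$. This is the final-size equation of Kermack & McKendrick (1927), and oversight can survive exactly when $R_0>1$.

The optimum is approached by large teams of low-skill workers, but moderate teams already gain from shuffling. At $\varepsilon=1/2$ and $\Delta=0.1$, every fixed order releases errors at rate at least $6.25\times10^{-4}$. The lottery with $z=1/2$ and $k=13$ achieves about $1.1\times10^{-5}$, and $L_{\rm opt}\approx10^{-9}$.

**Parametric illustration.** Take the baseline worker of Anonymous (2026), with costly inspection and $\kappa>0$, under binary loss. Verification is sustainable at both $\varepsilon=0.6$ and $\varepsilon=0.3$. At $\varepsilon=0.6$, four reviewers keep released error below $7.3\%$ forever. After the AI's error rate is halved, every organization releases more than $12\%$ in the long run (Appendix B.6).

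## 4 ROBUSTNESS

We now consider three ways in which an organization might escape the floor. Some statements assume $e_V(1)>\varepsilon$, meaning that verification cannot maintain full skill. This holds whenever $r_m'(1)=0$, as in the quadratic case. Appendix C gives the proofs.

**Adaptive routing.** An organization might send repaired outputs for extra review. Call it *adaptive* if the next reviewer, and what she is told, may depend on earlier events in the same task. Each worker still inspects at most once per task. The skill equation and admissibility condition are unchanged, and $L(t)$ is the probability of releasing a wrong output.

**Proposition 4.1 (Adaptive routing).** *If $\gamma=0$, Theorem 3.1 holds for adaptive organizations. If $\gamma>0$ and $e_V(1)>\varepsilon$, there is an $L_0>0$, and for each $\bar\theta<1$ a time $T_0$, such that every admissible adaptive organization with initial skills at most $\bar\theta$ has $L(t)\ge L_0$ for all $t\ge T_0$. Neither constant depends on $n$.*

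**Finite-task dynamics.** A large organization might instead favor workers who have had lucky runs of practice. In the task-level process with step size $\eta$, each task changes worker $i$'s skill by
$$\eta\,\theta_i(1-\theta_i)\big[R_i\Lambda(\theta_i)+I_i\kappa(1-\theta_i)-\Delta\theta_i\big].$$
Here $I_i$ indicates inspection and $R_i$ indicates an attempted repair. The route distribution may depend on all earlier tasks, and admissibility is required conditional on them. Let $\bar L_T$ be the expected fraction of the first $T$ outputs that are released wrong.

**Proposition 4.2 (Task-level floor).** *Suppose $e_V(1)>\varepsilon$ and $0<x<\Phi(\varepsilon,\mu_*)$. There is an $\eta_0>0$, independent of $n$, such that for $\eta\le\eta_0$ every admissible task-level organization has $\liminf_T\bar L_T\ge x$.*

**Compulsory inspection with verification practice.** When $\gamma=0<\kappa$, there is no floor. Error then falls at a rate set by the skill that inspection alone maintains. Learning from repairs contributes only a bounded factor.

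**Proposition 4.3 (Error exponent).** *Let $\gamma=0<\kappa$, $e_V(1)>\varepsilon$, and $z_0:=\kappa/(\kappa+\Delta)$. The optimal long-run error with $n$ workers is $\Theta\big((1-r(z_0))^n\big)$ as $n\to\infty$.*

## 5 CONCLUSION, LIMITATIONS, AND IMPLICATIONS

When reviewers learn from the errors they repair, the supply of errors limits the oversight that a team can maintain. One number from the single-worker model determines this limit up to one reviewer, and a hidden random order nearly reaches it.

The model assumes binary loss, independent detection, and no false alarms. The lottery requires that the organization know its workers' skills and conceal their positions. We prove its guarantee only for the mean dynamics. For adaptive routing with costly inspection, we prove a positive floor but not a sharp one. Finally, a single copy of each output moves through the team, so manual work, drills, and duplicate repairs lie outside the bound.

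This last restriction shows what an organization must change to go below the floor. It has to supply practice beyond the errors that it actually removes, and its need for such practice can grow as the AI improves.

## REFERENCES

Anonymous. Can verification sustain skill? Submission to ICLR 2027, 2026.

L. Bainbridge. Ironies of automation. *Automatica*, 19(6):775–779, 1983.

C. G. Drury, M. H. Karwan, and D. R. Vanderwarker. The two-inspector problem. *IIE Transactions*, 18(2):174–181, 1986.

L. Gan and E. Gan. Maintaining human verification capacity under automation. arXiv:2609.38459, 2026.

A. Gershkov and B. Szentes. Optimal voting schemes with costly information acquisition. *Journal of Economic Theory*, 144(1):36–68, 2009.

B. Heydari. Adaptive complementarity in human-AI systems: Architecture as a state-shaping choice. arXiv:2609.07001, 2026.

L. Huang and N. K. Vishnoi. Path dependence under adaptive AI delegation. arXiv:2603.02950, 2026.

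L. Huang, W. Xiao, and N. K. Vishnoi. Delegation and verification under AI. arXiv:2603.02961, 2026.

W. O. Kermack and A. G. McKendrick. A contribution to the mathematical theory of epidemics. *Proceedings of the Royal Society A*, 115:700–721, 1927.

S. S. Lijo. Counting the bandages: On measuring the time that AI saves. arXiv:2610.35942, 2026.

M. Lynch. Evolutionary layering and the limits to cellular perfection. *PNAS*, 109(46):18851–18856, 2012.

S. D. Sagan. The problem of redundancy problem: Why more nuclear security forces may produce less nuclear security. *Risk Analysis*, 24(4):935–946, 2004.

J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, pp. 43–98. Princeton University Press, 1956.

J. C. Willems. Dissipative dynamical systems, Part I: General theory. *Archive for Rational Mechanics and Analysis*, 45:321–351, 1972.

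## A ADDITIONAL RELATED WORK

**Redundancy with responsive components.** The classical theory of von Neumann (1956) builds reliable systems from components with fixed failure rates. The idea that safeguards weaken one another is also established. Bainbridge (1983) describes practice lost to automation, Sagan (2004) describes shirking among redundant guards, and Lynch (2012) shows how added layers of cellular error correction relax selection on each layer. Our contribution is a nearly sharp bound when the components learn and a designer controls their exposure.

**Human oversight of AI.** In Lijo (2026), the escape rate of a worker who checks is independent of AI quality. In one variant, better AI lets slightly more errors through. Those effects come from checking costs, whereas the reversal in Theorem 3.5 is exponential and occurs with free inspection. In Gan & Gan (2026), a better checker can worsen detection during its outages. Our reversal concerns normal operation. Heydari (2026) allocates review among specialists who learn by reviewing, but they oversee separate stages and do not share one stream of errors.

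**Methods.** Approaching agents in random order while hiding their positions is an incentive device used by Gershkov & Szentes (2009). Here it also distributes practice. Our potential is a storage function in the sense of Willems (1972).

## B PROOFS OF THE RESULTS IN SECTION 3

Write $g:=r/h=\operatorname{LM}(1,1-r)$, so that $\mu=ag$. The function $g$ is continuous and nonincreasing on $[0,1]$ and positive on $[0,1)$, with $g(0)=1$. Concavity gives $r_j(1)\theta\le r_j(\theta)\le r_j'(0)\theta$ for $j\in\{m,v\}$.

### B.1 Proof of Theorem 3.1: the error floor

**Lemma B.1 (Error accounting).** *At every time, $e_i\le\varepsilon$ whenever $v_i>0$, and*
$$\sum_iv_ie_i\,r(\theta_i)=\varepsilon-L,\qquad \sum_iv_i\,h(\theta_i)\ge\log(\varepsilon/L).\tag{4}$$

*Proof.* The route is independent of the draft, and a correct output stays correct. Hence $e_i\le\varepsilon$. A wrong draft is either released wrong or fixed by exactly one worker, which gives the identity. The inequality is Jensen's inequality applied to $L/\varepsilon=\mathbb E\exp(-\sum_{i\in\text{route}}h(\theta_i))$. □

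**Lemma B.2 (A price for skill).** *Let $0<\nu<\mu_*$. There is a continuous $\omega:[0,1)\to[0,\infty)$ such that*
$$\nu-e\,g(\theta)<\omega(\theta)\big(e_V(\theta)-e\big)\quad\text{whenever }\theta\in(0,1)\text{ and }p(\theta)\le e\le\varepsilon.\tag{5}$$
*If $e_V(1)>\varepsilon$, then $\omega$ can be chosen continuous on $[0,1]$.*

*Proof.* If $\gamma=0<\kappa$, then $a=0$ near zero and $\mu_*=0$, so this case does not arise. If $\gamma>0$, put $J=[\tau,1)$, and note that (5) is vacuous below $\tau$. If $\gamma=\kappa=0$, put $J=[0,1)$ and extend $e_V$ continuously by $e_V(0)=\Delta/(r_v'(0)r_m'(0))$.

Fix $\theta\in J$. We first find a constant $\omega_\theta\ge0$ that satisfies (5) at $\theta$.

- If $p(\theta)>\varepsilon$, take $\omega_\theta=0$.
- If $p(\theta)\le\varepsilon<e_V(\theta)$, take $\omega_\theta=2\nu/(e_V(\theta)-\varepsilon)$.
- Otherwise $a(\theta)\le\varepsilon$, and $a(\theta)g(\theta)\ge\mu_*>\nu$. For $\theta>0$, this follows from the definition of $\mu_*$. For $\theta=0$, either $a(0)=\varepsilon\ge\mu_*$, or all small skills lie in $F(\varepsilon)$ and continuity applies. If $a(\theta)=p(\theta)$, take $\omega_\theta=0$, since the left side of (5) is negative. If $a(\theta)=e_V(\theta)$, take $\omega_\theta=g(\theta)$, which reduces (5) to $\nu<e_V(\theta)g(\theta)$.

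The same constant works on a neighborhood of $\theta$ in $J$. Otherwise there are violating pairs $(\theta_j,e_j)$ with $\theta_j\to\theta$. By continuity of $p$, $g$, and $e_V$, any limit point of $(e_j)$ would lie in $[p(\theta),\varepsilon]$ and violate (5) at $\theta$.

Condition (5) is preserved under convex combinations of $\omega$. A partition of unity therefore combines these constants into a continuous solution on $J$. When $\gamma>0$, extend it as a constant below $\tau$. If $e_V(1)>\varepsilon$, the first two cases cover $\theta=1$, so this point can be added to $J$. □

*Proof of Theorem 3.1.* The claim is trivial if $\mu_*=0$. Otherwise fix $0<\nu<\mu_*$ and define
$$W(\theta):=\int_0^\theta\frac{h(s)\,\omega(s)}{A(s)}\,ds .$$
The ratio $h/A=r_m/(\theta(1-\theta)g\Lambda)$ extends continuously to $0$. Thus $W$ is nonnegative, nondecreasing, and continuously differentiable on $[0,1)$. For $p(\theta)\le e\le\varepsilon$, (5) gives
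$$W'(\theta)f_V(\theta;e)=h\,\omega\,(e-e_V)\le e\,r-\nu h.\tag{6}$$
Also $W'f_P\le0$. Skills stay in $(0,1)$ because $|\dot\theta_i|\le C\theta_i(1-\theta_i)$ for a constant $C$. Admissibility, (1), (4), and (6) now yield, for almost every $t$,
$$\frac d{dt}\sum_iW(\theta_i)\le\sum_iv_i\big(e_i\,r(\theta_i)-\nu h(\theta_i)\big)\le\varepsilon-L-\nu\log\frac\varepsilon L .$$
Integrate, use $W\ge0$, and apply Jensen's inequality in time:
$$\nu\log\frac{\varepsilon}{\bar L_T}\le\varepsilon-\bar L_T+\frac1T\sum_iW(\theta_i(0)).\tag{7}$$
Hence $x:=\liminf_T\bar L_T$ is positive and satisfies $\nu\log(\varepsilon/x)\le\varepsilon-x$. Either $x=\varepsilon$ or $\operatorname{LM}(\varepsilon,x)\ge\nu$. In both cases $x\ge\Phi(\varepsilon,\nu)$. Let $\nu\uparrow\mu_*$. □

### B.2 Proof of Theorem 3.2: lottery review

Set
$$\bar e:=\frac1k\sum_{j=0}^{k-1}\varepsilon(1-r(z))^j,\qquad v(\theta):=\min\{1,\,r(z)/r(\theta)\}.$$
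Condition (3) says that $\bar e\ge a(z)$. Let each $\theta_i(t)$ solve the scalar equation
$$\dot\theta=v(\theta)f_V(\theta;\bar e)+(1-v(\theta))f_P(\theta)$$
from its given initial value. The right side is locally Lipschitz and equals $f_V(z;\bar e)\ge0$ at $z$. Therefore $\theta_i(t)\ge z$ for all $t$.

At time $t$, order the $k$ workers uniformly at random, and keep worker $i$ on the route independently with probability $v(\theta_i(t))$. Each of the $k$ original positions then fixes a wrong output with probability exactly $r(z)$, independently of the others. Hence $L(t)=\varepsilon(1-r(z))^k$.

A worker's original position is uniform and independent of whether she is kept, so her exposure is $\bar e$. The chosen paths therefore solve (1). The organization is admissible because $\bar e\ge p(z)\ge p(\theta_i(t))$.

Condition (3) holds at $k=1$. If $a(z)>0$, it fails for all large $k$. Take the largest $k$ for which it holds, and put $x=\varepsilon(1-r(z))^{k+1}$. Failure at $k+1$ gives
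$$\operatorname{LM}(\varepsilon,x)=\frac{\varepsilon-x}{(k+1)h(z)}<\mu(z).$$
Thus $(1-r(z))L(t)=x<\Phi(\varepsilon,\mu(z))$. □

### B.3 Proof of Corollary 3.3: limits of redundancy

*Part 1.* If $F(\varepsilon)$ is empty, the floor is $\Phi(\varepsilon,\varepsilon)=\varepsilon$. Otherwise Theorem 3.2 with $k=1$ gives $L_{\rm opt}\le\varepsilon(1-r(z))<\varepsilon$ for each $z\in F(\varepsilon)$.

*Part 2.* The last bound gives $L_{\rm opt}=0$ if $\sup_{F(\varepsilon)}r=1$. If $\gamma=0<\kappa$, then $a(\kappa/(\kappa+\Delta))=0$, so (3) holds for every $k$ and again $L_{\rm opt}=0$.

In all other cases, $g$ is bounded away from zero on $F(\varepsilon)$. So is $a$, because $a\ge\gamma c_v(1)$ if $\gamma>0$ and $a\ge\Delta/(r_v'(0)\max\Lambda)$ if $\kappa=0$. Hence $\mu_*>0$ and the floor is positive.

*Part 3.* In the first case, apply Theorem 3.2 along a minimizing sequence $z\to0$, for which $r(z)\to0$. In the second case, one reviewer achieves $\varepsilon(1-r(z))$, whose logarithmic mean with $\varepsilon$ is $\mu(z)=\mu_*$. □

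### B.4 Proof of Theorem 3.4: effects of AI quality

Put $m=\mu_*(\varepsilon)$. Corollary 3.3 and its proof give $0<m<\varepsilon$ and $\bar r<1$. Let $x=\Phi(\varepsilon,m)$ and $x'=\Phi(\varepsilon',m)$.

The function $\psi(u)=u\exp(-u/m)$ increases on $(0,m)$ and decreases on $(m,\infty)$. By (2), $\psi(x')=\psi(\varepsilon')<\psi(\varepsilon)=\psi(x)$, so $x'<x$. Since $F(\varepsilon)\subseteq F(\varepsilon')$, the floor at $\varepsilon'$ is at most $x'$. This proves the first claim.

Apply Theorem 3.2 at error rate $\varepsilon'$ to skills $z\in F(\varepsilon)$ with $\mu(z)\to m$. This gives $L_{\rm opt}(\varepsilon')\le x'/(1-\bar r)$, while Theorem 3.1 gives $L_{\rm opt}(\varepsilon)\ge x$. Finally, (2) and $x'<x$ give
$$\frac{x'}x=\frac{\varepsilon'}\varepsilon\exp\Big(-\frac{\varepsilon'-\varepsilon}m+\frac{x'-x}m\Big)\le\frac{\varepsilon'}\varepsilon\exp\Big(-\frac{\varepsilon'-\varepsilon}m\Big).\qquad\square$$

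### B.5 Proof of Theorem 3.5: the solvable case

Write $u=1-\theta$. Then
$$r_v=1-u^2,\qquad 1-r=u^2(2-u^2),\qquad \Lambda=\Delta\theta+2u,\qquad a=e_V=\frac{\Delta}{(1+u)\Lambda}.$$

*The optimum.* For $\theta\in F(\varepsilon)$, the bound $e_V\le1/2$ reads $\Delta\theta\le(1-u^2)\Lambda/2$. Hence $2u=\Lambda-\Delta\theta\ge(1+u^2)\Lambda/2$, and
$$e_V\ge\frac{\Delta(1+u^2)}{4u(1+u)}.\tag{8}$$
The logarithmic mean is at least the geometric mean, so $g\ge u\sqrt{2-u^2}$. Therefore
$$\mu(\theta)\ge\frac\Delta4\cdot\frac{(1+u^2)\sqrt{2-u^2}}{1+u}\ge\frac\Delta4 .$$
The last step uses $(1+u^2)(2-u^2)\ge2$ and $2(1+u^2)\ge(1+u)^2$.

Since $\mu<\varepsilon$ on $F(\varepsilon)$, this set is empty when $\varepsilon\le\Delta/4$, and then $L_{\rm opt}=\varepsilon$. Now let $\varepsilon>\Delta/4$. Both $a$ and $\mu$ tend to $\Delta/4$ as $\theta\to0$. Thus $\mu_*=\Delta/4$, and Corollary 3.3 gives $L_{\rm opt}=\Phi(\varepsilon,\Delta/4)$. Strict decrease in $\varepsilon$ was shown in Appendix B.4. The upper bound follows from (2) and $L_{\rm opt}<\Delta/4$.

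*A fixed route.* Since $\Delta<4\varepsilon\le2$, the function $e_V$ increases strictly from $\Delta/4$ to $1$. Suppose a worker's exposure converges to some $e\le\varepsilon$, and put $z=e_V^{-1}(\max\{e,\Delta/4\})$. For every $\delta>0$, her drift is eventually negative on $[z+\delta,1)$ and positive on $(0,z-\delta]$. It is bounded away from zero on compact subsets of these intervals. Her skill therefore converges to $z$, and the next worker's exposure converges to $e(1-r(z))$. The first exposure is $\varepsilon$, so by induction all skills on the route converge.

If all limits are zero, then $L(t)\to\varepsilon>\Delta^2/16$. Otherwise let $z$ be the last positive limit along the route, and put $u=1-z$. Then $z\in F(\varepsilon)$, and (8) gives
$$\lim_{t\to\infty}L(t)=e_V(z)(1-r(z))\ge\frac{\Delta u(1+u^2)(2-u^2)}{4(1+u)}\ge\frac{\Delta u}4 .$$
Moreover, $\Delta z\le\Lambda(z)/2$ implies $\Delta(1-u)\le2u$. Hence $u\ge\Delta/(2+\Delta)\ge\Delta/4$. □

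### B.6 Details of the parametric illustration

The baseline has $r_m=r_v=2\theta-\theta^2$, $c_g=c_v=0.5-0.4\theta$, and $(\gamma,\lambda,\kappa,\Delta)=(0.3,0.5,1.25,3)$. Hence
$$e_V(\theta)=\frac{4.25\,\theta-1.25}{\theta(4-\theta^2)}.$$
At $z=0.4$, we have $p(z)\approx0.271$, $e_V(z)\approx0.293$, $r(z)=0.4096$, and $a(z)r(z)=0.12$. Thus $z\in F(0.3)\subseteq F(0.6)$. At $\varepsilon=0.6$, condition (3) holds for $k=4$ and gives $L=0.6\cdot0.5904^4<0.073$.

At $\varepsilon=0.3$, the condition $e_V\le\varepsilon$ reads $3.05\,\theta+0.3\,\theta^3\le1.25$, which forces $\theta<0.41$. Since $p$ and $g$ are nonincreasing,
$$\mu_*(0.3)\ge p(0.41)\,g(0.41)>0.257\cdot0.767>0.197>\operatorname{LM}(0.3,\,0.12).$$
Theorem 3.1 gives $L_{\rm opt}(0.3)>0.12$.

## C DETAILS FROM SECTION 4

Write $y_i=v_ie_i$ for the probability that worker $i$ inspects a wrong output. Even under adaptive routing, $y_i\le\varepsilon$ and
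$$\dot\theta_i=\theta_i(1-\theta_i)\big[y_ir_v\Lambda+v_i\kappa(1-\theta_i)-\Delta\theta_i\big]\le f_V(\theta_i;\varepsilon).\tag{9}$$
If $e_V(1)>\varepsilon$, fix $\theta_+<1$ with $e_V>\varepsilon$ on $[\theta_+,1]$. By (9), all skills enter $(0,\theta_+]$ and stay there. The time this takes is bounded in terms of the largest initial skill.

### C.1 Proof of Proposition 4.1: adaptive routing

The identity $\sum_iy_ir(\theta_i)=\varepsilon-L$ holds by the argument of Lemma B.1. To bound $L$, draw in advance and independently whether each worker would fix a wrong output. If the draft is wrong and these draws fail for every worker who might inspect, the released output is wrong. Hence
$$L\ge\varepsilon\prod_{i:\,v_i>0}(1-r(\theta_i)).\tag{10}$$

*Free inspection.* If $\kappa>0$, the floor is zero. If $\kappa=0$, then (9) reads $\dot\theta_i=f_V(\theta_i;y_i)$. Since $p\equiv0$, (6) applies with $e=y_i$ and gives $\frac d{dt}W(\theta_i)\le y_ir(\theta_i)-\nu h(\theta_i)$. Summing and using (10) leads to (7), and the proof ends as before.

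*Costly inspection.* We may assume $\bar\theta>\tau$. A worker with skill at most $\tau$ never inspects again. So each of the $N(t)$ workers above $\tau$ at time $t$ was above $\tau$ throughout $[0,t]$. For these workers, (9) and $y_i\ge\gamma c_v(1)v_i$ give
$$\frac d{dt}\operatorname{logit}\theta_i\le K\,y_ir(\theta_i)-\Delta\tau,\qquad K:=\frac{\max\Lambda+\kappa/(\gamma c_v(1))}{r(\tau)}.$$
Put $D=\operatorname{logit}\bar\theta-\operatorname{logit}\tau$. Integrating and summing over these workers yields $N(t)(\Delta\tau t-D)\le K\varepsilon t$. Thus $N(t)\le N_0:=2K\varepsilon/(\Delta\tau)$ for $t\ge2D/(\Delta\tau)$. Once all skills are also at most $\theta_+$, (10) gives $L(t)\ge\varepsilon(1-r(\theta_+))^{N_0}$. □

### C.2 Proof of Proposition 4.2: the task-level floor

Choose $0<\nu<\nu'<\mu_*$ with $x<\Phi(\varepsilon,\nu)$. Every $u\in[0,x]$ satisfies $u<\varepsilon\exp(-(\varepsilon-u)/\nu)$. By compactness, there is an $H\ge1$ with
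$$u+\varepsilon\exp(-H)<\varepsilon\exp(-(\varepsilon-u)/\nu)\qquad\text{for all }u\in[0,x].\tag{11}$$
Put $\hat h=\min\{h,H\}$. Take $\omega$ from Lemma B.2 for $\nu'$, continuous on $[0,1]$, and let $\hat W(\theta)=\int_0^\theta\hat h\omega/A$. As in (6),
$$\hat W'(\theta)f_V(\theta;e)\le e\,r-\nu'\hat h\qquad\text{for }p(\theta)\le e\le\varepsilon .$$

*One update.* The function $(1-\theta)\hat W'=\hat h\omega/(\theta r_v\Lambda)$ extends continuously to $[0,1]$. Every increment $\delta$ satisfies $|\delta|\le C\eta\theta(1-\theta)$ for a constant $C$, so skills stay in $(0,1)$ when $C\eta<1$. Uniform continuity and the mean value theorem give
$$\hat W(\theta+\delta)-\hat W(\theta)\le\hat W'(\theta)\delta+\alpha(\eta)\frac{|\delta|}{1-\theta},$$
where $\alpha(\eta)$ does not depend on $\theta$ and tends to zero with $\eta$.

Condition on the history and on the worker being on the route. Then $\mathbb E\delta=\eta f_V(\theta;e)$, and for a constant $C'$,
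$$\frac{\mathbb E|\delta|}{1-\theta}\le\eta\,\theta(r_v\Lambda+\kappa+\Delta\theta)\le C'\eta\,\hat h(\theta).$$
If $\kappa=0$, the last step uses $r_v\le r_v'(0)\theta$ and $\hat h\ge r\ge r(1)\theta^2$. If $\kappa>0$, then $\gamma>0$ because $\mu_*>0$, so an inspecting worker has $\hat h\ge r(\tau)$.

Choose $\eta_0$ so that $C\eta<1$ and $C'\alpha(\eta)\le\nu'-\nu$ for all $\eta\le\eta_0$. The expected change of $\hat W$ is then at most $\eta(er-\nu\hat h)$ for a worker on the route. It is at most zero for a worker off the route.

*Averaging.* Let $S_T$ be the average of $\mathbb E\sum_{i\in\text{route}}\hat h(\theta_i)$ over the first $T$ tasks. Summing over workers and tasks, and using the identity in (4) conditional on each history, gives
$$\nu S_T\le\varepsilon-\bar L_T+\frac1{\eta T}\sum_i\hat W(\theta_i(0)).$$
On every route, $\prod(1-r)+\exp(-H)\ge\exp(-\sum\hat h)$. Jensen's inequality therefore gives $\bar L_T+\varepsilon\exp(-H)\ge\varepsilon\exp(-S_T)$. Hence every limit point $u$ of $\bar L_T$ violates the inequality in (11), so $u>x$. □

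### C.3 Proof of Proposition 4.3: the error exponent

Since $a(z_0)=0$, Theorem 3.2 with $k=n$ achieves $\varepsilon(1-r(z_0))^n$.

For the lower bound, start the clock when all skills are at most $\theta_+$. Put $h_0=h(z_0)$ and $\chi(\theta)=\min\{1,\theta/z_0\}$. Define $W_0(0)=0$ and
$$W_0'(\theta)=\frac{\chi(\theta)\,(h(\theta)-h_0)}{(\kappa+\Delta)\,\theta(1-\theta)(\theta-z_0)}.$$
This derivative is nonnegative and extends continuously to $[0,\theta_+]$. Its denominator equals $Ae_V$. The ratio $A/r$ is bounded, and $\chi\cdot(h-h_0)\ge h-h_0$. Hence, for a constant $C$ independent of $n$,
$$W_0'f_V(\theta;e)=e\,AW_0'-\chi\cdot(h-h_0)\le C\,e\,r-h+h_0 .$$
Together with $W_0'f_P\le0$ and (4), this gives
$$\frac d{dt}\sum_iW_0(\theta_i)\le C\varepsilon+nh_0-\log(\varepsilon/L).$$
Averaging as in (7) yields $\liminf_T\bar L_T\ge\varepsilon\exp(-C\varepsilon)\,(1-r(z_0))^n$. □
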